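# SpecTr with deadlines: Sequential selection matches optimal transport when drafts are shared

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close sequential draft selection, in the style of Ahn et al. [2023], can come to optimal transport. For one output, a sequential scheme may need arbitrarily many drafts to avoid rejection where optimal transport needs two. We show that this gap disappears when many outputs share their drafts.

We determine exactly when $m$ independent target samples can be selected, with probability one, from $n$ i.i.d. drafts. The condition is $n\ge k_\star m$ for an explicit $k_\star$. We then give a one-pass scheme that needs only $k_\star m+O(\log m)$ drafts. For heterogeneous or dependent drafts, we determine the optimal rate and prove that sequential selection again attains it.

## 1 Introduction

Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] lets a small model propose tokens and a large model validate them, without changing the large model's output distribution. Sun et al. [2023] propose several drafts per position and treat validation as an optimal transport problem. A simpler validator tests the drafts one at a time and keeps the first that passes. Ahn et al. [2023] showed that varying the test from draft to draft brings such a validator closer to optimal transport. In their Bernoulli example it removes rejection altogether.

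We ask how far that observation goes when one context needs many independent samples, as in parallel sampling. The drafts can then be pooled. Ordinary rejection sampling [von Neumann, 1951] handles a pool efficiently *on average*, but it exhausts any finite pool with positive probability. We want exact, independent outputs from a number of drafts that is ***fixed in advance and never exceeded***.

**Computational model.** The validator knows the draft and target distributions and has private randomness. Its cost is the number of drafts it needs in the worst case. An optimal transport plan sees all drafts at once. A sequential scheme must accept or discard each draft before it sees the next.

We have three main results.

1. Optimal transport needs exactly $\lceil k_\star m\rceil$ i.i.d. drafts for $m$ outputs (Theorem 1).
2. A sequential scheme needs only $O(\log m)$ more. For every $k>k_\star$, it can produce an infinite i.i.d. stream whose $j$th output is accepted by draft $kj+C$ (Theorem 2).
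3. For every joint law of the drafts within a round, sequential selection and optimal transport have the same rate (Theorem 3).

## 2 Preliminaries: draft selection and optimal transport

Let $p$ and $q$ be the draft and target distributions on a finite vocabulary $\Omega$, and let $V=|\Omega|$. Unless stated otherwise, both have full support and $p\ne q$. Write
$$a=\min_x \frac{q(x)}{p(x)},\qquad M=\max_x \frac{q(x)}{p(x)}.$$
For a sequence $y$, let $q(y)=\prod_j q(y_j)$. Logarithms are natural.

### 2.1 Optimal transport for one output

The problem $\mathsf{OTM}_k$ of Sun et al. [2023] couples $k$ i.i.d. drafts with one target sample. It minimizes the probability that the sample is not among the drafts. Khisti et al. [2025] solved the case $k=2$, and Hu et al. [2025] showed that the optimal cost for every $k$ is
$$\max_{S\subseteq\Omega}\big(p(S)^k-q(S)\big).$$
The resulting condition for zero cost also appears in auction theory [Border, 1991, Hart and Reny, 2015].

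### 2.2 Sequential selection of Ahn et al. [2023]

The family studied by Ahn et al. [2023] includes the schemes that accept draft $x_i$ with probability $\min\{1,\alpha_i q(x_i)/p(x_i)\}$. Each such test passes with probability $\beta(\alpha_i)$, where
$$\beta(\alpha)=\sum_x\min\{p(x),\alpha q(x)\}.$$
QuotaAccept [2026] determines the optimal sequential validator for one output. Even the best one can be far from optimal transport, for the same reason that a gambler trails a prophet [Hill and Kertz, 1982].

**Example 1 (The larger of two drafts).** Let $p$ be uniform on $\{1,\dots,V\}$, and let $q$ be the law of the larger of two drafts. Then $\mathsf{OTM}_2=0$.

Consider any exact sequential scheme, and let $u_i$ be the probability that it discards the first $i$ drafts. It accepts draft $i$ with a value in $\{1,\dots,zV\}$ with probability at least $u_{i-1}z-u_i$. Exactness bounds this probability by $z^2$. Taking $z$ to be the multiple of $1/V$ nearest to $u_{i-1}/2$ gives
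$$u_i\ge (u_{i-1}^2-V^{-2})/4,\qquad u_0=1.$$
So for every $n$, once $V$ is large, every sequential scheme with $n$ drafts discards them all with positive probability.

### 2.3 Sharing drafts among outputs

**Definition 1 (Perfect selector).** A *perfect selector* for $m$ outputs is a randomized rule that, with probability one, chooses $m$ drafts at distinct positions and lists them with joint law exactly $q^{\otimes m}$. It is *sequential* if each draft is irrevocably accepted or discarded before the next is revealed.

A perfect selector from $n$ i.i.d. drafts is thus a zero-cost transport plan from $p^{\otimes n}$ to $q^{\otimes m}$, for the cost $\mathbb 1\{y\text{ is not a sub-multiset of }x\}$.

## 3 How many drafts does optimal transport need?

**Theorem 1 (Exact threshold).** *Let $p,q$ be any distributions on $\Omega$, and let $n\ge m\ge1$. A perfect selector for $m$ outputs from $n$ i.i.d. drafts exists if and only if*
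$$q(S)^m\ge p(S)^n\qquad\text{for all }S\subseteq\Omega. \tag{1}$$

*Proof.* See Subsection A.1. □

Under our standing assumptions, (1) says that $n\ge k_\star m$, where
$$\boxed{k_\star:=\max_{\emptyset\ne S\subsetneq\Omega}\frac{\log q(S)}{\log p(S)}}$$

For instance, let $p=\mathsf{Bern}(0.5)$ and $q=\mathsf{Bern}(0.6)$. Four shared drafts always yield three outputs, while three separate optimal plans need six. Condition (1) remains necessary if one draft may serve several outputs, so such reuse does not help.

Certainty costs strictly more than the average cost $M$ of rejection sampling. Indeed $k_\star>1$, and a token $x$ with ratio $M$ satisfies
$$1-Mp(x)\ge(1-p(x))^{k_\star}>1-k_\star p(x).$$
Hence $k_\star>M$.

Below the threshold, some outputs must be rejected and drawn from a residual distribution. Theorem 1 gives the optimum when the rejections are also required to be independent.

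**Corollary 1.** *Let $k=n/m\ge1$. Consider procedures that return i.i.d. pairs $(Y_j,A_j)$, $j\le m$, with $Y_j\sim q$ and $A_j\in\{0,1\}$, where the outputs with $A_j=1$ are distinct drafts. The smallest possible value of $\mathbb P(A_j=0)$ is $\max_S\big(p(S)^k-q(S)\big)$.*

*Proof.* See Subsection A.1. □

The plan behind Theorem 1 repeatedly takes a maximum over the remaining pool. We next show that this global view is almost unnecessary.

## 4 A family of sequential schemes with deadlines

Fix a pace $k=k_\star+\delta$ with $0<\delta\le1$, and a delay $C\ge1$. Output $j$ must be accepted at a position $i\le kj+C$. When draft $i$ is examined for output $j$, call $s=kj+C-i$ the *slack*. Put
$$\kappa=\frac{k+M}{2},\qquad g=\frac{k-M}{k+M}.$$

**Algorithm 1** Sequential selection with deadlines

```
input: drafts x_1, x_2, ...; pace k; delay C; a schedule α(s);
       a distribution q_y for each output history y.
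s ← k + C − 1;  y ← empty;  mode ← normal
for i = 1, 2, ... do
    if s < 1 then mode ← recovery            (permanently)
    accept x_i with probability
        q_y(x_i) / (κ p(x_i))                in normal mode
        min{1, α(s) q(x_i)/p(x_i)}           in recovery mode
    if accepted then append x_i to y and set s ← s + k − 1
    else s ← s − 1
end for
```

We always take $\alpha(s)=1/a$ for $s<1$. The draft is then accepted with certainty, so the slack stays nonnegative and every deadline is met.

Recovery mode distorts the output. The key point is that its distortion can be ***bounded over the entire infinite stream***. Normal mode can then cancel the distortion exactly.

### 4.1 How to choose $\alpha(s)$?

Let $P_s(y)$ be the probability that recovery mode, started with slack $s$, begins by outputting $y$.

**Lemma 1 (Bounded distortion).** *There are a nonincreasing schedule $\alpha$ and a number $\varphi_0\ge0$ such that*
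$$P_s(y)\le e^{\varphi_0}q(y)\qquad\text{for all }s\ge0\text{ and all finite sequences }y.$$
*Moreover,*
$$\varphi_0\le\frac{\log(1/a)}{k-1}\Big(k+\frac{2k^3}{\delta}\Big), \tag{2}$$
*and $\varphi_0=O(\log(2/\delta))$ for fixed $p,q$.*

*Proof.* See Subsection A.2. □

As the slack shrinks, the schedule rises from the rejection sampling value $1/M$ to the value $1/a$ that accepts everything. The condition $k>k_\star$ is what allows it to pass through every intermediate value.

### 4.2 How to choose $q_y$?

Let $\mathrm{rec}(y)$ be the probability that the outputs begin with $y$ and that the last token of $y$ is accepted in recovery mode. We will see that $\mathrm{rec}(yx)$ does not depend on $q_y$. Normal mode supplies whatever mass is missing:
$$q_y(x)\ \propto\ q(yx)-\mathrm{rec}(yx). \tag{3}$$

Each output then has law $q$ given the earlier *outputs*. It need not have law $q$ given the number of drafts already used. This freedom is absent when there is only one output.

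**Theorem 2 (Sequential selection attains the threshold).** *Use the schedule of Lemma 1, the distributions (3), and*
$$C=1+\frac{k^2}{8g}\Big(\varphi_0+\log\frac2g\Big). \tag{4}$$
*Then Algorithm 1 is well defined, its outputs are exactly i.i.d. from $q$, and output $j$ is accepted by position $kj+C$ for every $j$.*

*For fixed $p,q$ we have $C=O(\log(2/\delta))$. In particular, there is a sequential perfect selector for $m\ge2$ outputs that uses at most*
$$k_\star m+O(\log m)$$
*drafts.*

*Proof.* See Subsection A.3. □

By Theorem 1, no selector can keep a pace below $k_\star$, even with unlimited lookahead. Theorem 2 also implements the selection step of Corollary 1. So for every fixed $p,q$ and $k\ge1$, the optimal independent rejection probability is attained sequentially with $km+O(\log m)$ drafts.

**Computational complexity.** The bounds (2) and (4) involve $p,q$ only through $a$, $M$ and $k_\star$. The schedule is a step function with at most $V$ values, and is tabulated once.

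For the realized history $y$, we store its joint probability with each mode and slack. With a budget of $n$ drafts there are $O(n)$ such numbers. One sweep over the slacks gives the probability $u(s)$ of having history $y$ and examining a draft in recovery mode at slack $s$. Then
$$\mathrm{rec}(yx)=\sum_s u(s)\min\{p(x),\alpha(s)q(x)\}.$$
Since $\alpha$ is monotone, prefix sums evaluate this for all $x$ together. After one sort of the likelihood ratios, each output takes $O(V+n)$ arithmetic operations.

### 4.3 The examples revisited

In Example 1 we have $k_\star=2$ and $a=1/V$. Separate sequential schemes need an unbounded number of drafts *per output* as $V$ grows. Algorithm 1 produces $j$ outputs from $(2+\delta)j+O(\delta^{-2}\log V)$ drafts, so the dependence on $V$ is paid only once.

The Bernoulli example of Ahn et al. [2023] turns out to be universal. This matters when the drafts are whole continuations, whose likelihood ratios can be evaluated but not enumerated.

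**Corollary 2 (Only the drafts' ratios are needed).** *On any sample space, suppose that $r=dq/dp$ takes values in a known interval $[a,b]$ with $0<a<1<b$. Let $z=(b-1)/(b-a)$. A sequential perfect selector that sees only the ratios $r(x_i)$ needs at most*
$$\Big(1+\frac{\log a}{\log z}\Big)m+O_{a,b}(\log m)$$
*drafts. The coefficient of $m$ is optimal for this class of pairs.*

*Proof.* Label each draft $1$ with probability $(r-a)/(b-a)$, and $0$ otherwise. The labels are i.i.d. with law $(z,1-z)$. Apply Theorem 2 to the labels with target $(az,\,b(1-z))$. The threshold for this pair is $\log(az)/\log z$.

Given the labels, the drafts are independent. The selected drafts are therefore i.i.d., with density
$$\frac{a(b-r)+b(r-a)}{b-a}=r$$
relative to $p$. The binary pair itself belongs to the class, so Theorem 1 gives optimality. □

For $[a,b]=[1/2,3/2]$, the binary pair is $\mathsf{Bern}(0.5),\mathsf{Bern}(0.75)$, which is their example.

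## 5 What if the drafts are heterogeneous or dependent?

Appendix B of Ahn et al. [2023] considers drafts from different distributions. We allow dependence as well. Drafts now arrive in i.i.d. *rounds*, and a round $(Z_1,\dots,Z_d)$ has an arbitrary law $P$ on $\Omega^d$. This covers several draft models, sampling without replacement, and deterministic candidates. We still assume that $q$ has full support.

Write $G(c)=\mathbb E\prod_{i=1}^d c(Z_i)$ and $\langle q,c\rangle=\sum_xq(x)c(x)$.

**Definition 2 (Rate of a drafting scheme).** Let $R_\star$ be the largest $R\ge0$ such that
$$
\begin{aligned}
G(c)&\le\langle q,c\rangle^R&&\text{for all }c\in(0,1]^\Omega,\\
G(c)&\ge\langle q,c\rangle^R&&\text{for all }c\in[1,\infty)^\Omega.
\end{aligned}\tag{5}
$$

The admissible $R$ form a closed interval containing $0$. Taking $c$ constant shows that $R_\star\le d$.

**Theorem 3 (No loss of rate for any drafting scheme).** *Every perfect selector that uses $N$ rounds has at most $R_\star N$ outputs. For fixed $P,q$, there are sequential perfect selectors that use $N$ rounds and have $(R_\star-o(1))N$ outputs.*

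*Proof.* See Subsection A.4. □

The selector does not reorder the drafts within a round. It only shuffles the accepted tokens at the end, when it lists them.

Normal mode is unavailable here, because an individual draft need not cover the support of $q$. The proof replaces it with a mixture of rules, each of which aims at prescribed token counts.

## 6 Comparison with earlier results

The case $m=1$ of Theorem 1 and Corollary 1 is the known result in Subsection 2.1. The representation by uniform scores in our proof corresponds to the characterization of Hart and Reny [2015]. Klenke and Mattner [2010] give a one-dimensional counterpart of (1), for the stochastic ordering of binomial laws. Theorem 1 gives an exact criterion for whole multinomial count vectors.

Generating functions are known to govern *asymptotic* stochastic domination [Aubrun and Nechita, 2009, Fritz, 2024], and the offline content of Theorem 3 is of this kind. What is new there is that a rule without lookahead attains the same rate, with an exact output law and no failure event.

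The results have limits. They concern many outputs for one target and do not remove the one-output gap. If only the *expected* number of accepted outputs matters, rejection sampling on the pool already has the optimal rate. We do not know whether the $O(\log m)$ term in Theorem 2 can be made constant. The selector of Theorem 3 is not efficient in $V$. We report no experiments and make no claim about wall-clock speed.

## References

K. Ahn, A. Beirami, Z. Sun, and A. T. Suresh. SpecTr++: Improved transport plans for speculative decoding of large language models. *NeurIPS Workshop on Optimal Transport and Machine Learning*, 2023.

G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.

D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

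C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

T. Fritz. Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups. *Bernoulli*, 2024.

S. Hart and P. J. Reny. Implementation of reduced form mechanisms: A simple approach and a new characterization. *Economic Theory Bulletin*, 2015.

T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Ann. Probab.*, 1982.

Z. Hu et al. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.

A. Khisti et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*, 2025.

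A. Klenke and L. Mattner. Stochastic ordering of classical discrete distributions. *Adv. Appl. Probab.*, 2010.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275, 2026.

Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*, 2023.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

## A Deferred proofs from the main text

### A.1 Proofs of Theorem 1 and Corollary 1

**Necessity.** If all drafts lie in $S$, so do all outputs. Hence $p(S)^n\le q(S)^m$.

**Sufficiency.** We use Blackwell's [1953] comparison theorem for pairs of distributions. It says that a Markov kernel sending $\mu_0$ to $p$ and $\mu_1$ to $q$ exists if and only if
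$$\max_S\big(p(S)-\alpha q(S)\big)\le\sup_A\big(\mu_0(A)-\alpha\mu_1(A)\big)\qquad\text{for all }\alpha\ge0.$$

Put $k=n/m$. Let $\mu_0$ be uniform on $[0,1]$, and let $\mu_1$ have distribution function $u^k$. By (1), the choice $A=[0,p(S)]$ verifies Blackwell's condition. Let $K$ be the resulting kernel, and call its input the *score*.

For $0<t\le1$, let $p_t$ and $q_t$ be the images under $K$ of $\mu_0$ and $\mu_1$ conditioned on $[0,t]$. Fix $S$ and put $w(u)=K(tu,S)\in[0,1]$. Then $p_t(S)=\int_0^1w$. Since $ku^{k-1}$ is nondecreasing,
$$q_t(S)=\int_0^1w(u)\,ku^{k-1}du\ \ge\int_0^{p_t(S)}ku^{k-1}du=p_t(S)^k.$$
Also $k(m-1)=n-k\le n-1$. So for $m\ge2$, the pair $(p_t,q_t)$ satisfies (1) with $(n-1,m-1)$.

We now induct on $m$, over all pairs of distributions. Attach to each draft a score drawn from its conditional law, so that the (score, token) pairs are i.i.d. with law $\mu_0(du)K(u,dx)$. The largest score $t$ has distribution function $t^n$. Given its value and position, its token has law $K(t,\cdot)$, and the other $n-1$ tokens are i.i.d. from $p_t$, independently of it.

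Keep the token with the largest score. If $m\ge2$, use the induction hypothesis to select $m-1$ i.i.d. samples of $q_t$ from the other drafts. Insert the kept token at a uniformly random position in the list.

Compare this with $m$ i.i.d. pairs of law $\mu_1(du)K(u,dx)$. Their largest score has a uniform position and distribution function $t^{km}=t^n$. Given these, its token has law $K(t,\cdot)$ and the other tokens are i.i.d. from $q_t$, independently of it. The two descriptions agree, so our list has law $q^{\otimes m}$. □

**Proof of Corollary 1.** Let $\epsilon=\max_S(p(S)^k-q(S))$. If all drafts lie in $S$, then each $j$ has $A_j=0$ or $Y_j\in S$. Thus
$$p(S)^n\le\big(\mathbb P(A_1=0)+q(S)\big)^m,$$
which gives $\mathbb P(A_1=0)\ge\epsilon$.

Conversely, $f(T)=1-(1-p(T))^k$ is monotone and submodular, with $f(\emptyset)=0$. We use two facts about its polymatroid $\{\nu\ge0:\nu(T)\le f(T)\ \forall T\}$ [Edmonds, 1970]:

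- It contains a vector $\nu\le q$ of mass $\min_T(f(T)+q(T^c))=1-\epsilon$.
- This vector is dominated by a member $q'$ of mass $f(\Omega)=1$.

Taking complements gives $q'(S)\ge p(S)^k$. By Theorem 1, select $m$ i.i.d. samples of $q'$. Independently keep each selected token $x$ with probability $\nu(x)/q'(x)$. Otherwise set $A_j=0$ and sample from $(q-\nu)/\epsilon$. □

### A.2 Proof of Lemma 1

**Step 1: A potential suffices.** Suppose that $\Phi:[0,\infty)\to[1,\infty)$ satisfies
$$\alpha(s)\Phi(s+k-1)+\big(1-\beta(\alpha(s))\big)\Phi(s-1)\le\Phi(s). \tag{6}$$
For $s<1$ the second term is absent, since $\beta(1/a)=1$. Conditioning on the next draft gives
$$P_s(xy)=\min\{p(x),\alpha(s)q(x)\}\,P_{s+k-1}(y)+\big(1-\beta(\alpha(s))\big)P_{s-1}(xy).$$
Induction on the length of the sequence, and within it on $\lfloor s\rfloor$, yields $P_s(y)\le\Phi(s)q(y)$. The empty sequence is covered by $\Phi\ge1$.

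**Step 2: Exponential potentials.** Sort the tokens by increasing $q/p$, and let $S_l$ consist of the first $l$. Let $F$ linearly interpolate the points $(q(S_l),p(S_l))$, $0\le l\le V$. This is the Neyman–Pearson curve. It is concave and increasing, its slopes lie in $[1/M,1/a]$, and $p(S)\le F(q(S))$ for every $S$.

We have $F(t)\le t^{1/k_\star}$ at the breakpoints, and hence everywhere by concavity of $t^{1/k_\star}$.

If $\alpha$ is the left derivative of $F$ at $t$, then
$$1-\beta(\alpha)=\max_S\big(p(S)-\alpha q(S)\big)\le F(t)-\alpha t.$$
With $t=e^{-k\theta}$, this becomes
$$\alpha e^{-(k-1)\theta}+(1-\beta(\alpha))e^{\theta}\le e^{-D(\theta)},\qquad D(\theta):=-\theta-\log F(e^{-k\theta}). \tag{7}$$
Here $D(0)=0$ and $D(\theta)\ge\delta\theta/k_\star$. Since $0\le tF'(t)/F(t)\le1$, the function $D$ is $k$-Lipschitz.

**Step 3: Varying the exponent slowly.** Let $\theta_0=\log(1/a)/(k-1)$. Define a continuous function $\theta$ by
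$$\theta(s)=\theta_0\quad(s\le k),\qquad \theta'(s)=-\frac{D(\theta(s))}{2k^2}\quad(s>k).$$
It is positive and tends to zero at least exponentially fast. Put
$$\varphi(s)=\int_s^\infty\theta(u)\,du,\qquad \Phi=e^\varphi,\qquad \varphi_0=\varphi(0).$$
For $s\ge1$, let $\alpha(s)$ be the left derivative of $F$ at $e^{-k\theta(s)}$. This schedule is nonincreasing.

For $s<1$ we have $\varphi(s)-\varphi(s+k-1)=\log(1/a)$, so (6) holds with equality.

Now let $s\ge1$. The function $u\mapsto\log D(\theta(u))$ is $1/(2k)$-Lipschitz. So, almost everywhere within distance $k$ of $s$,
$$\varphi''\le \frac{e^{1/2}D(\theta(s))}{2k^2}\le\frac{D(\theta(s))}{k^2}.$$
For $h\in\{-1,k-1\}$, Taylor's theorem gives
$$\varphi(s+h)\le\varphi(s)-h\theta(s)+D(\theta(s))/2.$$
Together with (7), this proves (6). Since $\Phi$ is decreasing, $P_s(y)\le e^{\varphi_0}q(y)$.

**Step 4: The size of $\varphi_0$.** A change of variables gives
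$$\varphi_0=k\theta_0+2k^2\int_0^{\theta_0}\frac{\theta\,d\theta}{D(\theta)}.$$
The bound $D(\theta)\ge\delta\theta/k_\star$ gives (2).

For the logarithmic bound, write
$$D(\theta)=\frac{\delta\theta}{k_\star}+\Lambda(k\theta),\qquad\Lambda(u)=\log\frac{e^{-u/k_\star}}{F(e^{-u})}.$$
The argument $k\theta$ stays in the fixed interval $[0,k_\star\log(1/a)/(k_\star-1)]$.

On each linear piece of $F$, the function $t^{1/k_\star}-F(t)$ is nonnegative and strictly concave. It is therefore at least a positive constant times the distance from $t$ to the endpoints of that piece. It is also at most $\Lambda(-\log t)$.

Hence $\Lambda(u)\ge c\,\mathrm{dist}(u,\mathcal U)$ on the fixed interval, where $\mathcal U=\{-\log q(S_l):l\ge1\}$ is finite and $c>0$ depends only on $p,q$. It follows that, for another such constant $c'>0$,
$$\frac{\theta}{D(\theta)}\le\frac1{\delta/k_\star+c'\,\mathrm{dist}(k\theta,\mathcal U)}.$$
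The integral of the right side is $O(\log(2/\delta))$. □

### A.3 Proof of Theorem 2

**Step 1: Recovery is rare.** Suppose $q_y$ is a distribution with $q_y\le\kappa p$. Normal mode then accepts with probability exactly $1/\kappa$, and an accepted token has law $q_y$.

Until recovery starts, the slack is therefore a random walk whose law does not depend on the $q_y$. It steps by $k-1$ with probability $1/\kappa$, and by $-1$ otherwise. Its steps have mean $k/\kappa-1=g$ and range $k$.

By Hoeffding's lemma, $e^{-8gs/k^2}$ is a supermartingale. The walk starts at $k+C-1\ge C$. By the maximal inequality and (4), the probability $\epsilon$ that it ever falls below $1$ satisfies
$$\epsilon\le e^{-8g(C-1)/k^2}=\tfrac12\,g\,e^{-\varphi_0}\le\tfrac12.$$

Let $e_i$ be the probability that it first does so after exactly $i-1$ acceptances, so that $\sum_ie_i=\epsilon$. The slack at that moment is the fractional part $s_i$ of $ki+C$.

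**Step 2: The correction is feasible and exact.** For $y$ of length $j$, put $w(y)=\prod_{i\le j}q_{y_{<i}}(y_i)$. The probability of producing $y$ entirely in normal mode is $w(y)(1-e_1-\dots-e_j)$. Also
$$\mathrm{rec}(y)=\sum_{i=1}^j w(y_{<i})\,e_i\,P_{s_i}(y_i,\dots,y_j). \tag{8}$$
The right side does not involve $q_{y_{<j}}$, so (3) is not circular.

Assume inductively that the scheme is well defined and exact for the first $j-1$ outputs. Every $y'$ of length less than $j$ then has $w(y')\le q(y')/(1-\epsilon)$. For $y$ of length $j-1$, equation (8) and Lemma 1 give
$$\mathrm{rec}(yx)\le\frac{\epsilon\,e^{\varphi_0}}{1-\epsilon}\,q(yx)\le g\,q(yx).$$
So the weights in (3) are nonnegative, and their sum $Z$ is at least $(1-g)q(y)$. Since $1-g=M/\kappa$,
$$q_y(x)\le \frac{q(x)}{1-g}\le\kappa p(x).$$
The acceptance probabilities for output $j$ are thus valid.

Output $j$ is always produced. Hence $Z=q(y)-\sum_x\mathrm{rec}(yx)$ is the probability that the history is $y$ and output $j$ is accepted in normal mode. The total probability of $yx$ is therefore
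$$Zq_y(x)+\mathrm{rec}(yx)=q(yx).$$
This completes the induction.

**Step 3: The number of drafts.** The deadlines hold because the slack is never negative. Since $k_\star>M$, the quantity $g$ stays bounded away from zero as $\delta\to0$. Lemma 1 and (4) give $C=O(\log(2/\delta))$. Taking $\delta=1/m$ proves the last claim. □

### A.4 Proof of Theorem 3

**Upper bound.** The outputs form a sub-multiset of the drafts. For $c\le1$, the product of $c$ over the drafts is at most its product over the outputs. For $c\ge1$ the inequality reverses. Taking expectations shows that $R=m/N$ satisfies (5).

**Notation for the lower bound.** We may assume $R_\star>0$. Fix $0<R<R_1<R_2<R_\star$ and $\varepsilon>0$. We show that, for large $m$, a sequential perfect selector exists with $m/R+4\varepsilon m$ rounds. Constants may depend on $P$, $q$ and these parameters. All estimates are uniform over count vectors.

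For a count vector $\sigma$ with total $|\sigma|$, define
$$Q(\sigma)=|\sigma|!\prod_x\frac{q(x)^{\sigma(x)}}{\sigma(x)!},\qquad I(\sigma)=|\sigma|\,\mathrm{KL}\big(\sigma/|\sigma|\,\big\|\,q\big),$$
with $I(0)=0$. It suffices to accept $m$ drafts whose count vector has law $Q$, and then shuffle them uniformly.

We use $Q(\sigma)Q(\sigma')\le Q(\sigma+\sigma')$ and the standard bounds [Cover and Thomas, 2006]
$$(|\sigma|+1)^{-V}e^{-I(\sigma)}\le Q(\sigma)\le e^{-I(\sigma)}.$$
The function $I$ is continuous and homogeneous of degree one on nonnegative real vectors. So there is a modulus of continuity $\omega$ such that
$$|I(\sigma)-I(\sigma')|\le m\,\omega(\|\sigma-\sigma'\|_1/m)\qquad\text{when }|\sigma|,|\sigma'|\le m.$$

Let $\xi$ be the count vector of one round. Differentiating the second line of (5) at $c=1$ gives $\mathbb E\xi\ge R_\star q$. By Hoeffding's inequality there is $\gamma>0$ such that
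$$\mathbb P(\xi_1+\dots+\xi_t\not\ge tR_2q)\le Ve^{-\gamma t}\qquad\text{for all }t. \tag{9}$$
Vector inequalities are coordinatewise.

**Step 1: A fallback rule.** *For every $h\le m$, some sequential rule accepts exactly $h$ drafts within $h/R_\star+O(\sqrt m)$ rounds. It produces each count vector $\sigma$ with probability at most $e^{O(\sqrt m)}Q(\sigma)$.*

The rule combines Laplace's add-one estimator with a multiplicative price on the pace. Let $\sigma_t$ count the acceptances in the first $t$ rounds, and put
$$\Delta_t=|\sigma_t|-R_\star t,\qquad\lambda_t=e^{\Delta_t/\sqrt m},\qquad c_t(x)=\frac{\sigma_t(x)+1}{q(x)(|\sigma_t|+V)}.$$
In round $t+1$, accept $x$ exactly when $\lambda_tc_t(x)\le1$. Let $T$ be the first round with $|\sigma_T|\ge h$. The actual rule stops at its $h$th acceptance, with count vector $\sigma$. We complete round $T$ only for the analysis.

If $\Delta_t\le-\sqrt m\log(1/\min q)$, all $d$ drafts are accepted and $\Delta$ does not decrease. Thus $\Delta_t\ge-O(\sqrt m)$ always, and $T\le h/R_\star+O(\sqrt m)$.

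Define
$$W_t=\prod_{u<t}\Big(\lambda_u^{-R_\star}\prod_{x\text{ accepted in round }u+1}\lambda_uc_u(x)\Big).$$
We have $\langle q,c_u\rangle=1$. By the first line of (5), each factor has conditional mean
$$\lambda_u^{-R_\star}\,G(\min\{1,\lambda_uc_u\})\le1.$$
Hence $\mathbb EW_T\le1$.

We next bound $W_T$ from below. The powers of the $\lambda_u$ multiply to
$$\exp\Big(\frac{\Delta_T^2-\sum_{u<T}(\Delta_{u+1}-\Delta_u)^2}{2\sqrt m}\Big)\ge e^{-d^2T/(2\sqrt m)}=e^{-O(\sqrt m)}.$$
For the factors $c_u(x)$, note three things:

- The $i$th accepted copy of $x$ has numerator at least $\max\{1,i-d+1\}$.
- The $j$th acceptance has $|\sigma_u|+V\le j-1+V$.
- There are fewer than $d$ acceptances after the $h$th, and each has factor at least $1/(m+V)$.

Their product is therefore at least $m^{-O(1)}/Q(\sigma)$. Thus $\mathbb E[1/Q(\sigma)]\le e^{O(\sqrt m)}$, which proves the claim.

**Step 2: Filling a quota.** Fix a count vector $\nu$ with $|\nu|=m$, and put $\rho=\nu/m$. Let $B=\lceil\sqrt m\rceil$ and $\ell=\lfloor m/(RB)\rfloor$. Split $\nu=\nu_1+\dots+\nu_B$, with each $\nu_b(x)$ equal to the floor or ceiling of $\nu(x)/B$. Then $\nu_b\le\ell R\rho+O(1)$.

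Let $\pi=\min_b\mathbb P(\xi_1+\dots+\xi_\ell\ge\nu_b)$. We claim that
$$B\log(1/\pi)\le I(\nu)+o(m). \tag{10}$$

Put $v=R\rho+(R_\star-R)q$. For $\theta\in[0,\infty)^\Omega$, the second line of (5), the Gibbs variational formula and convexity of KL give
$$\langle\theta,v\rangle-\log\mathbb Ee^{\langle\theta,\xi\rangle}\le\langle\theta,v\rangle-R_\star\log\langle q,e^\theta\rangle\le R_\star\,\mathrm{KL}(v/R_\star\|q)\le R\,\mathrm{KL}(\rho\|q).$$
The left side equals
$$\min_{P'}\big[\mathrm{KL}(P'\|P)+\langle\theta,v-\mathbb E_{P'}\xi\rangle\big],$$
where $P'$ ranges over the compact convex set of laws on the support of $P$. The bracket is continuous and convex in $P'$, and affine in $\theta$. By the minimax theorem, some $P'$ satisfies
$$\mathbb E_{P'}\xi\ge v,\qquad \mathrm{KL}(P'\|P)\le R\,\mathrm{KL}(\rho\|q).$$

Since $\ell v-\nu_b\ge\ell(R_\star-R)q-O(1)$, Chebyshev's inequality shows that $\ell$ rounds drawn from $P'$ contain $\nu_b$ with probability $1-O(1/\ell)$. Data processing gives
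$$(1-O(1/\ell))\log(1/\pi)\le\ell R\,\mathrm{KL}(\rho\|q)+\log2.$$
Multiplying by $B$ proves (10).

**Step 3: A rule that aims at $\nu$.** Choose $\zeta>0$ so small that
$$2\zeta<\min\{1,\ \varepsilon,\ \varepsilon R_2\min q\},\qquad\omega(4\zeta)\le\gamma\varepsilon/2.$$
Let $B_0=B-\lceil\zeta B\rceil$. The rule has two stages.

1. For $b=1,\dots,B_0$, start at a fresh round and accept every draft that still fits in the quota $\nu_b$, until the quota is full. Rounds beyond the first $\ell$ of a block count as *overtime*. If total overtime exceeds $\varepsilon m$, *abandon* $\nu$ and obtain all remaining outputs by Step 1.
2. Otherwise, at most $2\zeta m$ outputs remain. For $\lfloor\varepsilon m\rfloor$ rounds, accept every draft that still fits in $\nu$. If outputs are still missing, accept all further drafts until there are $m$.

Without abandonment, the rule uses at most $m/R+3\varepsilon m$ rounds. Abandonment in block $b+1$ occurs within $(b+1)\ell+\varepsilon m+1$ rounds and leaves $(1-b/B)m+O(\sqrt m)$ outputs. By Step 1, the total is then at most $m/R+\varepsilon m+O(\sqrt m)$. So the rule always meets the budget.

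Let $\mu_\nu$ be the law of its final count vector. We claim that there is $c>0$ such that, for all large $m$,
$$\frac{\mu_\nu(\nu')}{Q(\nu')}\le e^{-cm}\,\frac{\mu_\nu(\nu)}{Q(\nu)}\qquad\text{whenever }\nu'\ne\nu. \tag{11}$$

Let $f_b$ be the probability of completing $b$ blocks without abandonment. By (9), stage 2 misses $\nu$ with conditional probability at most $Ve^{-\gamma\lfloor\varepsilon m\rfloor}$. In particular, $\mu_\nu(\nu)\ge f_{B_0}/2>0$.

A miss in stage 2 ends within $\ell_1$-distance $4\zeta m$ of $\nu$. There $Q(\nu)/Q(\nu')\le e^{\gamma\varepsilon m/2+o(m)}$. Such misses therefore contribute to the left side of (11) an exponentially small fraction of $\mu_\nu(\nu)/Q(\nu)$.

Suppose instead that the rule abandons in block $b+1$, with current counts $\sigma$. Then $\|\sigma-(b/B)\nu\|_1=O(\sqrt m)$. By Step 1, the conditional probability of ending at $\nu'\ge\sigma$ is at most
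$$e^{o(m)}Q(\nu'-\sigma)\le e^{o(m)}\frac{Q(\nu')}{Q(\sigma)}\le Q(\nu')\,e^{(b/B)I(\nu)+o(m)}.$$
Relative to $\mu_\nu(\nu)/Q(\nu)$, this event contributes at most
$$\frac{f_b-f_{b+1}}{f_{B_0}}\;e^{-(1-b/B)I(\nu)+o(m)}. \tag{12}$$
There are two cases.

- **Suppose $R\rho\not\le R_1q$.** Pinsker's inequality bounds $I(\nu)/m$ below by a positive constant. Blocks without overtime cannot cause abandonment, so $f_{B_0}\ge f_b\pi^{B_0-b}$. By (10), expression (12) is at most $e^{-\zeta I(\nu)+o(m)}$.
- **Suppose $R\rho\le R_1q$.** For large $m$, every quota satisfies $\nu_b\le\ell R_2q$. By (9), the overtime $O_b$ of a block run to completion satisfies $\mathbb P(O_b>t)\le Ve^{-\gamma(\ell+t)}$. Hence $\mathbb Ee^{\gamma O_b/2}\le2$. These overtimes are independent, so abandonment has probability at most $2^Be^{-\gamma\varepsilon m/2}$. Again (12) is exponentially small.

Summing over the at most $B$ blocks proves (11).

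**Step 4: Mixing the rules exactly.** Define a matrix $H$, indexed by the count vectors of total $m$. Its diagonal is zero, and
$$H_{\nu'\nu}=\frac{\mu_\nu(\nu')/Q(\nu')}{\mu_\nu(\nu)/Q(\nu)}\qquad(\nu'\ne\nu).$$
There are at most $(m+1)^V$ indices, so by (11) every row sum is less than $1$ for large $m$. The map $x\mapsto\mathbf 1-Hx$ is then a contraction of the unit cube into itself. Let $x$ be its fixed point, and put $w_\nu=x_\nu Q(\nu)/\mu_\nu(\nu)\ge0$. For every $\nu'$,
$$\sum_\nu w_\nu\,\mu_\nu(\nu')=Q(\nu')\big(x_{\nu'}+(Hx)_{\nu'}\big)=Q(\nu').$$
Summing over $\nu'$ shows that $\sum_\nu w_\nu=1$.

Draw $\nu$ from $w$ before seeing any draft, and run the rule of Step 3. This selector is sequential, always finishes within $m/R+4\varepsilon m$ rounds, and has count law exactly $Q$. Letting $R\uparrow R_\star$ and $\varepsilon\downarrow0$ completes the proof. □
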